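\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\In}{In}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sym}{\mathcal{S}}

\title{Sharp growth of the number of local-nonglobal minimizers of the
generalized trust-region subproblem with many columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, the vector variable of the generalized trust-region subproblem is replaced by an $n\times p$ matrix, while the single pair of $n\times n$ Hessian matrices is kept. For $p=1$ and a jointly definite pair, Ai, Zhang and Yuan lowered the bound on the number of local-nonglobal minimizers from order $n$ to two. We show how much of this saving can survive for larger $p$. Firstly, for fixed $p$ and arbitrary data, there are $O(n^p)$ strict local minimizers. Secondly, for $p\ge42$ and $n\ge p^2$, we construct jointly positive definite instances with at least $(n/(20p))^p$ strict local-nonglobal minimizers. So the worst-case order is exactly $n^p$ for every fixed $p\ge42$, and no saving is possible. Finally, for every fixed $p\ge2$, order $n^{p-1}$ is reached even when the constraint Hessian is the identity. These results hold for both the equality constraint and the matrix inequality constraint. The exact order for $2\le p\le41$ is left open.
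\end{abstract}

{\bf Mathematics Subject Classification } 90C20, 90C26, 90C46

\section{Introduction}

Let us give the generalized trust-region subproblem a matrix variable. This yields the problem
\begin{equation}\label{eq:MGTR}
\begin{array}{lcl}
(MGTR)&\underset{X\in\R^{n\times p}}{\min}&f_0(X)=\tr(X^TA_0X)+2\tr(B_0^TX)\\
&\mbox{s.t.}&F_1(X)=X^TA_1X+B_1^TX+X^TB_1+C_1\preceq0
\end{array}
\end{equation}
and its counterpart with an equality,
\begin{equation}\label{eq:MGTRE}
(MGTRE)\qquad \min_{X\in\R^{n\times p}}\{f_0(X)\mid F_1(X)=0\},
\end{equation}
where $A_0,A_1\in\Sym^n$, $B_0,B_1\in\R^{n\times p}$ and $C_1\in\Sym^p$. For $p=1$ these are the generalized trust-region subproblem $(GTR)$ and its equality version $(GTRE)$. The pair $(A_0,A_1)$ is jointly positive definite if $A_0+\mu A_1\succ0$ for some $\mu\in\R$, and jointly definite if $A_0+\mu A_1$ is positive or negative definite for some $\mu$. Neither notion depends on $p$. We ask how far the bounds that they imply for $p=1$ can be extended.

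If $p=1$, the number of local-nonglobal minimizers is well understood. In 1994, Mart\'{\i}nez \cite{martinez} proved that it is at most one on a ball or a sphere. For a general $A_1$, the first bounds came from counting the roots of a secular equation. In 2020, Taati and Salahi \cite{taati} obtained $2n+1$ under joint positive definiteness. In 2021, Wang, Song and Xia \cite{wsx} obtained $\min\{\operatorname{rank}(A_1)+1,n\}$ under joint definiteness and regularity assumptions. In 2024, Ai, Zhang and Yuan \cite{azy} confirmed a conjecture of \cite{swlx}: a jointly definite pair allows at most two local-nonglobal minimizers. Thus the true number is smaller than the algebraic count by a factor of order $n$.

If $p\ge2$, much less is known. The problem $(MGTRE)$ is a quadratic matrix program in the sense of Beck \cite{beck}, with $p(p+1)/2$ scalar constraints. For that many generic quadratic constraints, the algebraic degree of Nie and Ranestad \cite{nie} has order $n^{p(p+1)/2}$. Degtyarev, Itenberg and Kharlamov \cite{dik} showed that an intersection of three quadrics can have quadratically many components. Their quadrics are not required to have the structure of \eqref{eq:MGTRE}. That structure is restrictive: for fixed $p$, a jointly definite instance has only $O(n)$ parameters after diagonalization.

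The best studied case is the constraint $X^TX=I$, known as the unbalanced Procrustes problem. Its optimality conditions are treated in \cite{chen,elden,zqd}, and Shu \cite{shu} recently proved it NP-hard. Viklands and Wedin conjectured a bound of $2^p$ minimizers, even for a weighted version \cite{viklands}. Theorem \ref{th:orth} below rules out such a bound, but our aim is the exponent of $n$. To our knowledge, it has not been determined for any $p\ge2$.

Our contributions, which hold for both $(MGTR)$ and $(MGTRE)$, are the following.
\begin{itemize}
\item For fixed $p$ and arbitrary data, there are $O(n^p)$ strict local minimizers (Theorem \ref{th:upper}). This is the matrix form of the root count $2n+1$.
\item For $p\ge42$ and $n\ge p^2$, some jointly positive definite instance has at least $(n/(20p))^p$ strict local-nonglobal minimizers (Theorem \ref{th:lower}). This is the main result. For these $p$ the algebraic count has the correct order, so the saving found in \cite{azy} disappears entirely.
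\item For $p\ge2$ and $n\ge4p^2$, some instance with $A_1=I$ has at least $(n/(2p^2))^{p-1}$ strict local-nonglobal minimizers (Theorem \ref{th:orth}). So for no $p$ can more than one power of $n$ be saved.
\end{itemize}

Section \ref{sec:basic} gives the tools for carrying local minimizers from one problem to another. Section \ref{sec:number} contains the main construction and the matching upper bound. Section \ref{sec:orth} treats the case $A_1=I$.

\textbf{Notation:} $\Sym^n$ is the space of real symmetric matrices of order $n$. We write $\langle X,Y\rangle=\tr(X^TY)$, $\|\cdot\|$ for the associated norm, and $\|\cdot\|_2$ for the spectral norm. The eigenvalues of $H\in\Sym^k$ are $\lambda_1(H)\le\cdots\le\lambda_k(H)$, and scalar functions act on $H$ through its eigenvalues. The triple $\In(H)$ counts the positive, negative and zero eigenvalues. A minimization problem is identified with its objective function, extended by $+\infty$ outside the feasible set.

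\section{Basic properties of the local minimizers}\label{sec:basic}

For $p\ge2$, joint definiteness does not force local-nonglobal minimizers to be strict. For example, every reflection is a local-nonglobal minimizer of $-\tr X$ over the orthogonal matrices of order two. We therefore count strict minimizers. In intermediate steps, a slightly more general notion is convenient.

\begin{definition}
A \emph{well} of $f:\R^d\to(-\infty,+\infty]$ is a nonempty compact set $S$ such that $f$ equals a finite constant $c$ on $S$, and $f>c$ on $U\setminus S$ for some neighborhood $U$ of $S$. We say that $f$ \emph{has $m$ wells} if it has at least $m$ pairwise disjoint wells.
\end{definition}

A strict local minimizer forms a well, and every point of a well is a local minimizer. The next lemma is an elementary form of a principle of Kohn and Sternberg \cite{kohn}.

\begin{lemma}\label{le:stable}
Let the continuous functions $\varphi_\varepsilon$ converge locally uniformly to $\varphi_0$ as $\varepsilon\downarrow0$. Consider either of the following situations.

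{\bf (i)} The problem $f_\varepsilon$ is $\min\{\varphi_\varepsilon(x)+\psi(x)/\varepsilon\mid x\in\mathcal F\}$ and the problem $f$ is $\min\{\varphi_0(x)\mid x\in\mathcal F,\ \psi(x)=0\}$, where $\mathcal F$ is closed and $\psi\ge0$ is continuous.

{\bf (ii)} The problem $f_\varepsilon$ is $\min\{\varphi_\varepsilon(x)\mid\|T_\varepsilon x\|_2\le1,\ L_\varepsilon x=0\}$ and $f$ is the same problem with $\varepsilon=0$. Here $T_\varepsilon\to T_0$ and $L_\varepsilon\to L_0$ are linear maps, $T_\varepsilon$ is matrix valued, and $L_0$ is surjective.

If $f$ has $m$ wells, then so does $f_\varepsilon$ for all small $\varepsilon>0$.
\end{lemma}

\begin{proof}
In both situations $f_\varepsilon$ is lower semicontinuous, and $x_\varepsilon\to x$ implies $\liminf f_\varepsilon(x_\varepsilon)\ge f(x)$. Moreover, each point $x$ feasible for $f$ is a limit of points $x_\varepsilon$ with $f_\varepsilon(x_\varepsilon)\to f(x)$. In (i), take $x_\varepsilon=x$. In (ii), the orthogonal projection $x'_\varepsilon$ of $x$ onto $\ker L_\varepsilon$ tends to $x$ because $L_0$ is surjective, and we take $x_\varepsilon=x'_\varepsilon/\max\{1,\|T_\varepsilon x'_\varepsilon\|_2\}$.

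Give the wells disjoint compact neighborhoods as in the definition. Let $S$ be one of the wells, with value $c$ and neighborhood $U$. Then $\limsup\min_Uf_\varepsilon\le c$. If $f_\varepsilon$ attained this minimum on $\partial U$ for a sequence $\varepsilon\to0$, a limit point $x\in\partial U$ would satisfy $f(x)\le c$, which is impossible. Hence for small $\varepsilon$ the minimizers of $f_\varepsilon$ over $U$ form a compact subset of the interior of $U$. This subset is a well.
\end{proof}

Several spectral norm constraints are covered by (ii), by taking $T_\varepsilon x$ block diagonal.

\begin{lemma}\label{le:lift}
{\bf (i)} Let $g(x,z)$ be lower semicontinuous and put $f(x)=\inf_zg(x,z)$. Suppose that the infimum is attained whenever it is finite, and that the minimizers $z$ remain bounded for bounded $x$. If $f$ has $m$ wells, then so does $g$.

{\bf (ii)} Let $g(x,z)=f(x)+K\|z-\ell(x)\|^2$, with $K>0$ and $\ell$ affine. Then $f$ has $m$ wells if and only if $g$ does.
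\end{lemma}

\begin{proof}
For (i), a well $S$ of $f$ with value $c$ gives the well $\{(x,z)\mid x\in S,\ g(x,z)\le c\}$ of $g$. For (ii), every local minimizer of $g$ satisfies $z=\ell(x)$, so the wells of $g$ are the graphs of $\ell$ over the wells of $f$.
\end{proof}

The following lemma turns wells into strict local-nonglobal minimizers of both problems.

\begin{lemma}\label{le:strict}
Suppose that $B_1=0$, that $C_1$ is nonsingular, and that $(MGTRE)$ has $m$ wells. After an arbitrarily small change of $A_0$ and $B_0$, the problem $(MGTRE)$ has $m-1$ strict local-nonglobal minimizers. If $A_0$ is then replaced by $A_0-\theta A_1$ with $\theta$ large, the same points are strict local-nonglobal minimizers of both $(MGTRE)$ and $(MGTR)$.
\end{lemma}

\begin{proof}
At a feasible $X$, the derivative of $F_1$ in a direction $XS$ is $-(C_1S+S^TC_1)$. So the derivative is onto $\Sym^p$, and the feasible set is a manifold. By Sard's theorem, all critical points of $f_0$ on it are nondegenerate for almost every $B_0$. By Lemma \ref{le:stable}(i) with $\psi=0$, a small change of $B_0$ thus gives $m$ nondegenerate local minimizers. Let $\bar X$ be one with the least value among them, and add $\varepsilon\|X-\bar X\|^2$ to $f_0$. For small $\varepsilon>0$ the other $m-1$ minimizers persist, and their values exceed the value at $\bar X$.

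Let $X^*$ be one of these $m-1$ points. If $X$ is near $X^*$ and $F_1(X)\preceq0$, the implicit function theorem gives $\hat X$ with $F_1(\hat X)=0$ and
\[
\|X-\hat X\|\le c_1\|F_1(X)\|\le-c_1\tr F_1(X).
\]
With a local Lipschitz constant $c_2$ of $f_0$, it follows that
\[
f_0(X)-\theta\tr F_1(X)\ge f_0(\hat X)+(\theta-c_1c_2)\,(-\tr F_1(X)).
\]
For $\theta>c_1c_2$, the point $X^*$ is therefore a strict local minimizer of $f_0-\theta\tr F_1$ subject to $F_1\preceq0$. It remains nonglobal because $\bar X$ remains feasible.
\end{proof}

Both changes of the data preserve joint positive definiteness.

\section{The number of the local-nonglobal minimizers}\label{sec:number}

The lower bound passes through two auxiliary problems. The first one is
\begin{equation}\label{eq:core}
\begin{array}{cl}
\underset{X\in\R^{\nu\times k}}{\min}&\tr(X^TQX)+\langle B,X\rangle-\|P_1^TXu_1\|^2-\|P_2^TXu_2\|^2\\
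\mbox{s.t.}&X^TDX\preceq I,
\end{array}
\end{equation}
where $Q\succ0$, $D\succeq0$, $P_1,P_2\in\R^{\nu\times3}$, and $u_1,u_2\in\R^k$ are unit vectors. We shall see that it can have order $\nu^k$ wells. However, its two concave terms treat the columns of $X$ unequally, which $f_0$ cannot do.

The second problem has two families of blocks, $\mathcal V=\{v_0,v_1,\ldots\}$ and $\mathcal W=\{w_0,w_1,\ldots\}$, and a variable $X_v\in\R^{n_v\times k_v}$ for each block $v$:
\begin{equation}\label{eq:net}
\begin{array}{cl}
\min&\displaystyle\sum_{v\in\mathcal V\cup\mathcal W}\left(\tr(X_v^TQ_vX_v)+\langle B_v,X_v\rangle\right)\\
\mbox{s.t.}&X_v^TD_vX_v\preceq I,\quad v\in\mathcal V\cup\mathcal W,\\
&P_{vw}^TX_v+X_w^TP_{wv}=0,\quad v\in\mathcal V,\ w\in\mathcal W.
\end{array}
\end{equation}
Here $D_v\succeq0$, $P_{vw}\in\R^{n_v\times k_w}$ and $P_{wv}\in\R^{n_w\times k_v}$. We call $v_0$ and $w_0$ the \emph{hubs}. The problem \eqref{eq:net} is \emph{admissible} if its linear equations are independent and $Q_v\succeq0$ for every block other than the hubs.

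We shall embed every admissible problem in $(MGTRE)$ without adding columns. Then we shall pack many copies of \eqref{eq:core} into one admissible problem, again without adding columns. The second point is what makes the exponent sharp. Every column has to belong to a copy of \eqref{eq:core}, so the concave terms of each copy must be supplied by the other copies.

\subsection{On the problem \eqref{eq:core}}

We start with a one-sided rational approximation of the square root. The formula is of the kind used by Newman \cite{newman}.

\begin{lemma}\label{le:rational}
Let $0<\tau_1<\cdots<\tau_N<T$. There is a function
\[
r(z)=r_\infty-\sum_{j=1}^N\frac{\beta_j}{z+a_j},\qquad a_j>0,\ \beta_j>0,
\]
such that $r(s^2)\ge s$ on $(0,T)$, with equality exactly at $\tau_1,\ldots,\tau_N$. Moreover, $2\tau_jr'(\tau_j^2)=1$ for each $j$.
\end{lemma}

\begin{proof}
Put $\pi_0(s)=(T+s)\prod_j(\tau_j+s)^2$ and define
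\[
r(s^2)=s\,\frac{\pi_0(s)+\pi_0(-s)}{\pi_0(s)-\pi_0(-s)},\qquad\mbox{so that}\qquad
r(s^2)-s=\frac{2s\,(T-s)\prod_j(\tau_j-s)^2}{\pi_0(s)-\pi_0(-s)}.
\]
The denominator is positive for $s>0$. This gives the inequality, the equality cases and the values of $r'$.

The function $r$ is a quotient of two polynomials of degree $N$ in $z=s^2$. For $\omega>0$ we have $r(-\omega^2)=\omega\cot\vartheta(\omega)$, where $\vartheta(\omega)=\arg\pi_0(\mathrm i\omega)$ increases from $0$ to $(N+\frac12)\pi$ with $\vartheta'>0$. Let $\vartheta(\omega_j)=j\pi$ for $1\le j\le N$. Then $r$ has a simple pole at $-\omega_j^2$ with residue $-2\omega_j^2/\vartheta'(\omega_j)<0$, and these are all its poles.
\end{proof}

Fix $k\in\{3,4\}$ and put $H_0=\diag(1,\ldots,k)$. Let $u_1$ and $u_2$ be the unit vectors in the directions of $\mathbf 1=(1,\ldots,1)^T$ and $\gamma=(1,\ldots,k)^T$. Note that $c_0=u_1^Tu_2\ne0$. For $y=(y_1,y_2)\in\R^3\times\R^{k-1}$ and a matrix $L=[L_1,L_2]\in\R^{k\times(k+2)}$, define
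\[
M(y)=\begin{bmatrix}y_1u_1^T\\y_2u_2^T\end{bmatrix},\qquad
G=\begin{bmatrix}H_0&L\\L^T&I\end{bmatrix},\qquad
H(y)=\begin{bmatrix}I\\M(y)\end{bmatrix}^TG\begin{bmatrix}I\\M(y)\end{bmatrix}.
\]
Explicitly,
\begin{equation}\label{eq:H}
H(y)=H_0+\sum_{l=1}^2\left(L_ly_lu_l^T+u_ly_l^TL_l^T+\|y_l\|^2u_lu_l^T\right).
\end{equation}
The next lemma says that the eigenvalues of $H(y)$ can be moved independently while two linear functions of $H(y)$ stay fixed.

\begin{lemma}\label{le:diffeo}
The matrix $L$ can be chosen so that $G\succ0$ and
\[
\Theta(y)=\left(u_1^TH(y)u_1,\ u_2^TH(y)u_2,\ \lambda_1(H(y)),\ldots,\lambda_k(H(y))\right)\in\R^{k+2}
\]
is a local diffeomorphism at $y=0$.
\end{lemma}

\begin{proof}
For $S\in\Sym^k$ put $\sigma(S)=(u_1^TSu_1,u_2^TSu_2,S_{11},\ldots,S_{kk})$, and let $\sigma_l(z)=\sigma(zu_l^T+u_lz^T)$ for $z\in\R^k$. The derivative of $\Theta$ at $0$ is $y\mapsto\sigma_1(L_1y_1)+\sigma_2(L_2y_2)$. Each $\sigma_l$ is injective, since $u_l$ has no zero entry. Let $E_l$ be its range.

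We claim that $E_1+E_2=\R^{k+2}$. A vector orthogonal to both ranges corresponds to a matrix
\[
\Xi=\alpha_1u_1u_1^T+\alpha_2u_2u_2^T+\Delta,\qquad\Delta\mbox{ diagonal},
\]
with $\Xi u_1=\Xi u_2=0$. Then $\Delta$ maps $\operatorname{span}\{\mathbf 1,\gamma\}$ into itself. The condition on $\Delta\mathbf 1$ gives $\Delta_{ii}=a+bi$, and the condition on $\Delta\gamma$ gives $b=0$ because $k\ge3$. Now $\Xi u_1=(a+\alpha_1)u_1+c_0\alpha_2u_2=0$ forces $\alpha_2=0$. In the same way $\alpha_1=0$, and then $a=0$. This proves the claim.

As $E_2$ has codimension two, there is a three-dimensional subspace $E_1'\subset E_1$ with $E_1'+E_2=\R^{k+2}$. It has a complement $E_2'\subset E_2$ of dimension $k-1$. Choose $L_l$ so that $\sigma_l\circ L_l$ has range $E_l'$, and scale $L$ down until $G\succ0$.
\end{proof}

\begin{lemma}\label{le:core}
Let $k\in\{3,4\}$ and let $t\ge1$ be an integer. Some instance of \eqref{eq:core} with $\nu=kt(2k+2)+k+2$ has $t^k$ wells.
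\end{lemma}

\begin{proof}
Take $L$ from Lemma \ref{le:diffeo}, and write $H=H(y)$. Let $\mathcal U$ be an open neighborhood of $0$ on which $\Theta$ is a diffeomorphism and $0\prec H\prec(k+1)I$. For each $i=1,\ldots,k$, choose a set $\mathcal T_i$ of $t$ numbers so close to $i$ that the sets are disjoint and
\begin{equation}\label{eq:grid}
\{u_1^TH_0u_1\}\times\{u_2^TH_0u_2\}\times\mathcal T_1\times\cdots\times\mathcal T_k\subset\Theta(\mathcal U).
\end{equation}
Apply Lemma \ref{le:rational} to $\mathcal T=\bigcup_i\mathcal T_i$, with $N=kt$ and $T=k+1$.

\emph{Step 1: a convex subproblem.} Put $\hat B(y)=G^{1/2}[I,\ M(y)^T]^T$, so that $\hat B^T\hat B=H$. With variables $X_1,\ldots,X_N\in\R^{(2k+2)\times k}$, let
\[
\phi(y)=\min\Big\{\sum_{j=1}^N\left(a_j\|X_j\|^2-2\sqrt{2\beta_j}\,\langle\hat B(y),X_j\rangle\right)\ \Big|\ \sum_{j=1}^NX_j^TX_j\preceq I\Big\}.
\]
The Lagrangian with the multiplier $H^2$ is minimized at $X_j=\sqrt{2\beta_j}\,\hat B\,(a_jI+H^2)^{-1}$. Weak duality gives
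\begin{equation}\label{eq:weak}
\begin{aligned}
\phi(y)&\ge-\tr H^2-2\sum_j\beta_j\tr\left(H(a_jI+H^2)^{-1}\right)\\
&=\|H\|^2-2r_\infty\tr H+2\tr\left(H(r(H^2)-H)\right).
\end{aligned}
\end{equation}
These $X_j$ satisfy $\sum_jX_j^TX_j=2Hr'(H^2)$. If all eigenvalues of $H$ lie in $\mathcal T$, this matrix is $I$, and equality holds in \eqref{eq:weak}.

\emph{Step 2: cancelling the polynomial part.} Let $\Pi$ be the orthogonal projection of $\Sym^k$ onto $\operatorname{span}\{u_1u_1^T,u_2u_2^T\}$, and put
\[
\begin{aligned}
q(y)&=\|\Pi(H-H_0)\|^2-\|H\|^2+2r_\infty\tr H\\
&=-\|(\mathrm{id}-\Pi)(H-H_0)\|^2-2\langle H_0,H\rangle+\|H_0\|^2+2r_\infty\tr H.
\end{aligned}
\]
By \eqref{eq:H}, the matrix $(\mathrm{id}-\Pi)(H-H_0)$ is linear in $y$. Hence $q$ is a polynomial of degree at most two. On $\mathcal U$ we have
\[
\phi(y)+q(y)\ge\|\Pi(H-H_0)\|^2+2\tr\left(H(r(H^2)-H)\right)\ge0.
\]
The left side vanishes exactly when $\Pi(H-H_0)=0$ and all eigenvalues of $H$ lie in $\mathcal T$. Since $\Theta$ is injective on $\mathcal U$, there are finitely many such $y$. By \eqref{eq:grid} there are at least $t^k$. So $\phi+q$ has $t^k$ strict local minimizers.

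\emph{Step 3: eliminating $y$.} Write the quadratic part of $q$ as $y_1^TS_1y_1+2y_1^TS_{12}y_2+y_2^TS_2y_2$. For a large $K>0$ there is a square matrix $R$ of order $k+2$ with
\[
R^TR=KI-\begin{bmatrix}S_1&S_{12}/c_0\\S_{12}^T/c_0&S_2\end{bmatrix}.
\]
The quadratic part of $q$ then equals
\[
K\|y\|^2-\|RM(y)\|^2=K\|y\|^2+\min_{V\in\R^{(k+2)\times k}}\left(\|V\|^2-2\langle RM(y),V\rangle\right).
\]
Stack $X_1,\ldots,X_N,V$ into one matrix $X\in\R^{\nu\times k}$. Then $\phi(y)+q(y)$ is the minimum over $X$ of a function of the form
\[
\tr(X^TQX)+\langle B',X\rangle-2\sum_{l=1}^2y_l^T\tilde P_l^TXu_l+K\|y\|^2+(\mbox{an affine function of }y)
\]
subject to $X^TDX\preceq I$. Here $Q\succ0$, and $D=\diag(I,0)$ vanishes on the rows of $V$. By Lemma \ref{le:lift}(i), this function of $(X,y)$ has $t^k$ wells. Complete the square in $y$ and apply Lemma \ref{le:lift}(ii). Up to a constant, the remaining problem in $X$ is \eqref{eq:core} with $P_l=\tilde P_l/\sqrt K$. If $k=3$, a zero column is appended to $P_2$.
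\end{proof}

\subsection{On the problem \eqref{eq:net}}

The indefiniteness of $A_1$ enters in the following lemma. The two families of blocks will be carried by its positive and negative eigenspaces.

\begin{lemma}\label{le:embed}
Suppose that an admissible instance of \eqref{eq:net} has $m$ wells. Let $p=\sum_vk_v$ and $n\ge p+\sum_vn_v$. Then some instance of $(MGTRE)$ of size $n\times p$ has $m$ wells, with $A_0\succ0$, $A_1=\diag(I,-I)$, $B_1=0$ and $C_1$ nonsingular.
\end{lemma}

\begin{proof}
\emph{Step 1: normalization.} By Lemma \ref{le:stable}(ii), we may replace each $D_v$ by $D_v+\varepsilon I$ and each $Q_v$ by $Q_v+\varepsilon I$. After the substitution $X_v\mapsto(D_v+\varepsilon I)^{-1/2}X_v$, we may assume that $D_v=I$ for all blocks and that $Q_v\succ0$ except at the hubs.

\emph{Step 2: merging each family into one matrix.} Let $p_1$ and $p_2$ be the total numbers of columns in $\mathcal V$ and $\mathcal W$. We show that some problem of the form
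\begin{equation}\label{eq:pair}
\begin{array}{cl}
\min&\tr(Y^TAY)+\tr(Z^TA'Z)+(\mbox{a linear function of }Y,Z)\\
\mbox{s.t.}&Y^TY\preceq C,\quad Z^TZ\preceq C',\quad P^TY+Z^TP'=0
\end{array}
\end{equation}
has $m$ wells, where $Y$ has $p_1$ columns, $Z$ has $p_2$ columns, and $C,C'\succ0$.

Partition $Y$ into blocks $Y_{\alpha\beta}$ of size $n_{v_\alpha}\times k_{v_\beta}$. For $\varepsilon>0$ set
\[
A=\diag(\varepsilon^{-4\alpha}Q_{v_\alpha})_\alpha,\qquad C=\diag(\varepsilon^{4\beta}I)_\beta,\qquad P=\left(\varepsilon^{\gamma-\alpha}P_{v_\alpha w_\gamma}\right)_{\alpha,\gamma},
\]
and use the variables $\hat Y_{\alpha\beta}$ defined by $Y_{\alpha\beta}=\varepsilon^{2\max\{\alpha,\beta\}}\hat Y_{\alpha\beta}$. Take $\sum_\alpha\langle B_{v_\alpha},\hat Y_{\alpha\alpha}\rangle$ as the linear term in $Y$. Treat $Z$ in the same way, with the two families exchanged. With $x_+=\max\{x,0\}$, we get
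\[
\tr(Y^TAY)=\sum_{\alpha,\beta}\varepsilon^{4(\beta-\alpha)_+}\tr(\hat Y_{\alpha\beta}^TQ_{v_\alpha}\hat Y_{\alpha\beta}),
\]
and $Y^TY\preceq C$ says that the block matrix $(\varepsilon^{2(\alpha-\beta)_+}\hat Y_{\alpha\beta})$ has spectral norm at most one. After division by $\varepsilon^{\beta+\gamma}$, the $(\gamma,\beta)$ block of the linear constraint reads
\[
\sum_\alpha\varepsilon^{|\alpha-\beta|}P_{v_\alpha w_\gamma}^T\hat Y_{\alpha\beta}+\sum_\alpha\varepsilon^{|\alpha-\gamma|}\hat Z_{\alpha\gamma}^TP_{w_\alpha v_\beta}=0.
\]
All these data converge as $\varepsilon\downarrow0$. In the limit problem, the linear constraints are those of \eqref{eq:net} on the diagonal blocks, so they are independent. The blocks with $\alpha>\beta$ occur only in the objective, through positive definite forms, because $\alpha\ge1$. The blocks with $\alpha<\beta$ occur only in the norm constraints, which now bound the block upper triangular parts of $\hat Y$ and $\hat Z$. Minimizing over the off-diagonal blocks therefore gives exactly \eqref{eq:net}, and the minimizers are bounded. By Lemmas \ref{le:lift}(i) and \ref{le:stable}(ii), the problem \eqref{eq:pair} has $m$ wells for small $\varepsilon$.

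\emph{Step 3: merging the two matrices.} Append $p_1$ rows to $Y$ and at least $p_2$ rows to $Z$, all with zero data, so that there are $n$ rows in total. These rows act as slack variables. By Lemma \ref{le:lift}(i), we may replace the inequalities in \eqref{eq:pair} by $Y^TY=C$ and $Z^TZ=C'$. Multiply $P$ and $P'$ by a common small factor, so that
\[
\bar C=\diag(C-P'^TP',\ P^TP-C')
\]
is nonsingular. Now let
\[
X=\begin{bmatrix}Y&Y'\\Z'&Z\end{bmatrix},\qquad A_1=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.
\]
Subject to $X^TA_1X=\bar C$, minimize
\begin{equation}\label{eq:penalty}
\tr(X^T\diag(A,A')X)+(\mbox{the linear term of \eqref{eq:pair}})+\frac1\varepsilon\left(\|Y'-P\|^2+\|Z'+P'\|^2\right).
\end{equation}
When $Y'=P$ and $Z'=-P'$, the constraint becomes $Y^TY=C$, $Z^TZ=C'$ and $P^TY+Z^TP'=0$, and the objective is that of \eqref{eq:pair} plus a constant. By Lemma \ref{le:stable}(i), this problem has $m$ wells for small $\varepsilon$.

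On the feasible set, $\|Y\|^2-\|Z'\|^2$ and $\|Y'\|^2-\|Z\|^2$ are constant. Hence $\|Y'\|^2+\|Z'\|^2-\frac12\|X\|^2$ is constant there. So \eqref{eq:penalty} agrees on the feasible set, up to a constant, with a function $f_0$ having $A_0=\diag(A,A')+I/(2\varepsilon)$. This matrix is positive definite for small $\varepsilon$.
\end{proof}

Only the hubs may be nonconvex in an admissible problem. In the next lemma, the concave terms of all other blocks are therefore passed to a hub through a block of the opposite family.

\begin{lemma}\label{le:pack}
Let $p\ge42$ and let $t\ge1$ be an integer. Some admissible instance of \eqref{eq:net} has $t^p$ wells and satisfies
\[
\sum_vk_v=p,\qquad p+\sum_vn_v\le10pt+p^2/5.
\]
\end{lemma}

\begin{proof}
Put $c=\lfloor p/6\rfloor-3\ge4$, and take
\[
\mathcal V=\{v_0,v_1,\ldots,v_c,v',v''\},\qquad\mathcal W=\{w_0,w_1,\ldots,w_c,w',w''\}.
\]
There are $2\lfloor p/6\rfloor$ blocks, so we can choose $k_v\in\{3,4\}$ with sum $p$. Give each block $v$ an instance of \eqref{eq:core} from Lemma \ref{le:core}, with data $P_{v,l}$ and $u_{v,l}$. The sum of these separate problems has $\prod_vt^{k_v}=t^p$ wells. We rewrite it in the form \eqref{eq:net}. Below, a \emph{free row} of a block is an appended row on which $D_v$ vanishes.

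\emph{Step 1: assigning the concave terms.} The block $v$ has the terms $-\|z_{v,l}\|^2$, where $z_{v,l}=P_{v,l}^TX_vu_{v,l}\in\R^3$ and $l=1,2$. Assign them to two blocks of the opposite family as follows. Here $1\le\alpha\le c$, and $\alpha+1$, $\alpha+2$ are read cyclically in $\{1,\ldots,c\}$.
\[
\begin{array}{c|cccc|cccc}
\mbox{block}&v_0&v_\alpha&v'&v''&w_0&w_\alpha&w'&w''\\\hline
l=1&w'&w_\alpha&w_1&w_3&v'&v_{\alpha+1}&v_1&v_3\\
l=2&w''&w_{\alpha+1}&w_2&w_4&v''&v_{\alpha+2}&v_2&v_4
\end{array}
\]
Each primed block receives one term, which comes from a hub. Each of $v_1,\ldots,v_c,w_1,\ldots,w_c$ receives at most three terms, none from a hub. The hubs receive nothing. As $c\ge4$, no two blocks receive terms from each other.

\emph{Step 2: moving the concavity to the hubs.} Let $h$ be a primed block, and let $o$ be the hub whose term it receives. Omitting the indices of $P$ and $u$, we have
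\begin{equation}\label{eq:hubterm}
-\|P^TX_ou\|^2=-\tr(X_o^TPP^TX_o)+\|(I-uu^T)X_o^TP\|^2.
\end{equation}
Absorb the first term on the right in $Q_o$, and call the second one the \emph{penalty} of $h$.

Next let $h$ be one of $v_1,\ldots,v_c,w_1,\ldots,w_c$, and let $o$ be the hub of the opposite family. Let the rows of $Z_h\in\R^{k_o\times3}$ be the vectors $z_{v,l}^T$ received by $h$, followed by zero rows if necessary. This is possible since $k_o\ge3$. Append three free rows $W_h\in\R^{3\times k_o}$ to $X_o$. Replace the received terms, whose sum is $-\|Z_h\|^2$, by
\begin{equation}\label{eq:relay}
-2\|W_h\|^2+\|Z_h-2W_h^T\|^2=-\|Z_h\|^2+2\|W_h^T-Z_h\|^2.
\end{equation}
By Lemma \ref{le:lift}(ii), the wells are preserved. Absorb $-2\|W_h\|^2$ in $Q_o$, and call $\|Z_h-2W_h^T\|^2$ the penalty of $h$.

After padding with zero columns, the penalty of each non-hub block $h$ has the form
\begin{equation}\label{eq:pen}
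\Big\|\sum_v\Gamma_{hv}X_v^TE_{hv}\Big\|^2,
\end{equation}
where $\Gamma_{hv}$ and $E_{hv}$ are constant matrices, $E_{hv}$ has $k_h$ columns, and $v$ runs over blocks of the family opposite to $h$. The hubs have no penalty. Hence, by Step 1, no two blocks occur in each other's penalties.

\emph{Step 3: realizing the penalties.} For every pair in $\mathcal V\times\mathcal W$, name one member $h$ and the other $v$. If one member occurs in the penalty of the other, name them as in \eqref{eq:pen}. Otherwise name them arbitrarily and put $E_{hv}=0$. Append free rows $V_{hv}\in\R^{k_v\times k_h}$ to $X_h$, and impose
\[
V_{hv}=X_v^TE_{hv},
\]
where all the matrices $E_{hv}$ are extended by zero on the rows appended in this step.

Up to transposition, this is the linear constraint of \eqref{eq:net} for that pair. The constraints determine the new rows as linear functions of the old ones. So they are independent, and the wells are preserved. The penalty \eqref{eq:pen} becomes $\|\sum_v\Gamma_{hv}V_{hv}\|^2$, which has the form $\tr(X_h^TSX_h)$ with $S\succeq0$. Absorbing $S$ in $Q_h$ gives an admissible instance.

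It remains to count the rows. The copies of \eqref{eq:core} use at most $10pt+5p/3$ rows. The matrices $W_h$ use $6c\le p$ rows, and the matrices $V_{hv}$ use at most $4(p/6)^2$ rows. Finally, $p+5p/3+p+p^2/9\le p^2/5$ for $p\ge42$.
\end{proof}

\subsection{On the problems $(MGTRE)$ and $(MGTR)$}

The main result now follows.

\begin{theorem}\label{th:lower}
Suppose that $p\ge42$ and $n\ge p^2$. There are data, with $A_0$ and $A_1$ jointly positive definite, for which $(MGTRE)$ and $(MGTR)$ each have at least $(n/(20p))^p$ strict local-nonglobal minimizers.
\end{theorem}

\begin{proof}
Take $t=\lfloor2n/(25p)\rfloor$. Then $10pt+p^2/5\le n$, and $t\ge n/(18p)$ because $n/p\ge42$. Lemmas \ref{le:pack}, \ref{le:embed} and \ref{le:strict} give an instance with $t^p-1$ strict local-nonglobal minimizers. Since $(20/18)^p\ge2$ and $n/(20p)\ge1$, we have $t^p-1\ge(n/(20p))^p$.
\end{proof}

For the upper bound we use the two-homogeneous B\'ezout theorem \cite{morgan}. Consider $d_1+d_2$ polynomial equations in two groups of $d_1$ and $d_2$ variables, where the $i$th equation has degrees at most $\alpha_i$ and $\beta_i$ in the two groups. The number of isolated complex solutions is at most the coefficient of $s_1^{d_1}s_2^{d_2}$ in $\prod_i(\alpha_is_1+\beta_is_2)$.

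\begin{theorem}\label{th:upper}
For arbitrary data, $(MGTRE)$ has at most $2^{p^2}(12n)^p$ strict local minimizers, and $(MGTR)$ has at most $2^{p^2}(12(n+p))^p$.
\end{theorem}

\begin{proof}
Appending $p$ slack rows turns $(MGTR)$ into an instance of $(MGTRE)$, and preserves wells by Lemma \ref{le:lift}(i). So it suffices to bound $m$ when $(MGTRE)$ has $m$ wells.

By Lemma \ref{le:stable}(i), the unconstrained function $f_0+\frac K2\|F_1\|^2$ has $m$ wells for some $K>0$, and keeps them under small changes of the data. With $\Lambda(X)=KF_1(X)$, its critical points are the solutions of
\[
\Psi(X):=-A_0X-(A_1X+B_1)\Lambda(X)=B_0.
\]
Call $X$ \emph{exceptional} if $\Lambda(X)$ has a multiple eigenvalue, or an eigenvalue $\mu$ with $\det(A_0+\mu A_1)=0$. The exceptional points are the zeros of a polynomial. After a small change of $C_1$ and then of $A_0$, the point $X=0$ is not exceptional. So the exceptional points and their images under $\Psi$ have measure zero. By Sard's theorem, we may further assume that $B_0$ is a regular value of $\Psi$ and is not the image of an exceptional point.

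Put $\delta(\mu)=\det(A_0+\mu A_1)$ and $N(\mu)=-\adj(A_0+\mu A_1)(B_0+\mu B_1)$. Both have degree at most $n$. Let $X$ be a critical point, and write $\Lambda(X)=U\diag(\mu_1,\ldots,\mu_p)U^T$ with $U=[u_1,\ldots,u_p]$ orthogonal. With $\delta_j=\delta(\mu_j)$ and $N_j=N(\mu_j)$, we have
\begin{equation}\label{eq:Xu}
Xu_j=N_ju_j/\delta_j,\qquad j=1,\ldots,p.
\end{equation}
Therefore $(U,\mu)$ solves $U^TU=I$ together with the equations, for $i\le j$,
\[
K\,u_i^T\left(N_i^TA_1N_j+\delta_iB_1^TN_j+\delta_jN_i^TB_1+\delta_i\delta_jC_1\right)u_j=
\begin{cases}\delta_i^2\mu_i,&i=j,\\0,&i<j.\end{cases}
\]
Conversely, any complex solution near $(U,\mu)$ defines by \eqref{eq:Xu} a complex solution $X'$ of $\Psi(X')=B_0$ near $X$. Since the Jacobian of $\Psi$ at $X$ is nonsingular, $X'=X$. Since $\Lambda(X)$ has simple eigenvalues, $(U,\mu)$ is an isolated solution. Reordering and changing the signs of the $u_j$, each critical point gives $2^pp!$ such solutions.

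Let $e=p(p+1)/2$. The system has $e$ equations of degrees $(2,0)$ and $e$ equations of degrees at most $(2,2n+1)$, in groups of $p^2$ and $p$ variables. Thus
\[
m\le\frac{2^{p^2}\binom ep(2n+1)^p}{2^pp!}\le2^{p^2}\,\frac{p^{2p}}{(p!)^2}\Big(\frac{3n}2\Big)^p\le2^{p^2}(12n)^p,
\]
where we used $e\le p^2$ and $p^{2p}/(p!)^2\le8^p$.
\end{proof}

\begin{corollary}
Fix $p\ge42$. As $n\to\infty$, the largest possible number of strict local-nonglobal minimizers of $(MGTRE)$, and of $(MGTR)$, is $\Theta(n^p)$. The order is the same for arbitrary, for jointly definite and for jointly positive definite pairs.
\end{corollary}

\section{The number of the local-nonglobal minimizers when $A_1=I$}\label{sec:orth}

In this section we consider the problem
\begin{equation}\label{eq:orth}
\min\{\tr(X^TAX)-2\langle B,X\rangle\mid X^TX=I\},\qquad A=\diag(a_1,\ldots,a_n),
\end{equation}
for any $p\ge2$. Let $b_i^T$ be the rows of $B$. If no $a_i$ is an eigenvalue of $\Lambda\in\Sym^p$, the Lagrangian
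\[
\tr(X^TAX)-2\langle B,X\rangle-\langle\Lambda,X^TX-I\rangle
\]
has a unique stationary point $X(\Lambda)$. Its value there is
\[
d(\Lambda)=\tr\Lambda-\sum_ib_i^T(a_iI-\Lambda)^{-1}b_i,
\]
and $\nabla d(\Lambda)=I-X(\Lambda)^TX(\Lambda)$. The following test is a standard consequence of two inertia formulas.

\begin{lemma}\label{le:inertia}
Let $\Lambda$ be a nondegenerate critical point of $d$. Suppose that the number of positive eigenvalues of $\nabla^2d(\Lambda)$ equals the number of pairs $(i,j)$ with $a_i<\lambda_j(\Lambda)$. Then $X(\Lambda)$ is a strict local minimizer of \eqref{eq:orth}. Distinct critical points give distinct points $X(\Lambda)$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the Hessian of the Lagrangian in $(X,\Lambda)$. Let $\mathcal H$ be its block in $X$, whose eigenvalues are $2(a_i-\lambda_j(\Lambda))$, and let $\mathcal H_T$ be the restriction of $\mathcal H$ to the tangent space of the constraint. The Schur complement of $\mathcal H$ in $\mathcal K$ is $\nabla^2d$, and the $e=p(p+1)/2$ constraint gradients are independent. By the formulas of Haynsworth \cite{haynsworth} and Gould \cite{gould},
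\[
\In(\mathcal H)+\In(\nabla^2d)=\In(\mathcal K)=\In(\mathcal H_T)+(e,e,0).
\]
The left side has $e$ negative and no zero eigenvalues, so $\mathcal H_T\succ0$. The last assertion follows from $\Lambda=X^T(AX-B)$.
\end{proof}

\begin{theorem}\label{th:orth}
Suppose that $p\ge2$ and $n\ge4p^2$. There are data with $A_1=I$, $B_1=0$ and $C_1=-I$ for which $(MGTRE)$ and $(MGTR)$ each have at least $(n/(2p^2))^{p-1}$ strict local-nonglobal minimizers.
\end{theorem}

\begin{proof}
Put $t=\lfloor n/(2p^2)\rfloor\ge2$ and $N=2t(p-1)+1$, so that $N\ge5$ and $pN\le n$. We construct an instance of \eqref{eq:orth} with $pN$ rows and $(2t)^{p-1}$ strict local minimizers. This suffices. Indeed, further rows can be added with a large weight by Lemma \ref{le:stable}(i). Then Lemma \ref{le:strict} applies, and $(2t)^{p-1}-1\ge(t+1)^{p-1}\ge(n/(2p^2))^{p-1}$.

\emph{Step 1: the data.} Consider the functions
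\begin{equation}\label{eq:g}
g(\lambda)=\lambda-\sum_{l=1}^N\frac{\beta_l}{a_l-\lambda},\qquad\beta_l>0.
\end{equation}
Fix one of them, $\bar g$, with $a_1=0$, $\beta_1=1$, distinct $a_2,\ldots,a_N\ge3$, and very small $\beta_2,\ldots,\beta_N$. It has a nondegenerate local maximizer $\lambda_-$ near $-1$ and a nondegenerate local minimizer $\lambda_+$ near $1$. Choose analytic coordinates $\xi$ at $\lambda_-$ and $\eta$ at $\lambda_+$ in which $\bar g=\bar g(\lambda_-)-\xi^2$ and $\bar g=\bar g(\lambda_+)+\eta^2$.

Map the $2N$ parameters of \eqref{eq:g} to the Taylor coefficients of $g$ of order less than $N$ at these two points. This map is a local diffeomorphism at $\bar g$. To see this, note that a first-order variation of $g$ is a polynomial of degree less than $2N$ divided by $\prod_l(a_l-\lambda)^2$. If it vanishes to order $N$ at two points, then it is zero, and its partial fractions show that all parameter variations are zero.

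Choose $t$ numbers in each interval $(j,j+1)$, $1\le j<p$. Let $R(x)=\kappa\prod_\tau(x-\tau)^2$, the product running over all these numbers, so that $\deg R=N-1$. Fix $\kappa>0$ small. For $\delta$ near $0$, the inverse function theorem gives functions $g_1,\ldots,g_p$ of the form \eqref{eq:g}, with parameters $a_{il},\beta_{il}$ analytic in $\delta$ and close to those of $\bar g$, such that
\begin{equation}\label{eq:jets}
\begin{aligned}
g_i&=\bar g(\lambda_-)-(\xi-i\delta)^2+\delta^{N-1}R(\xi/\delta)+O(\xi^N)&&\mbox{near }\lambda_-,\\
g_i&=\bar g(\lambda_+)+(\eta-i\delta)^2+O(\eta^N)&&\mbox{near }\lambda_+.
\end{aligned}
\end{equation}
Give the row $(i,l)$ of \eqref{eq:orth} the data $a_{il}$ and $\sqrt{\beta_{il}}\,e_i^T$, where $e_i$ is the $i$th unit vector. Then $d(\Lambda)=\sum_ie_i^Tg_i(\Lambda)e_i$.

\emph{Step 2: the function $d$ in a chart.} Consider matrices $\Lambda$ with $p-1$ eigenvalues near $\lambda_-$ and one near $\lambda_+$. For such $\Lambda$, exactly $p$ pairs are counted in Lemma \ref{le:inertia}. Let $v$ be a unit eigenvector for the last eigenvalue, and let $V=V(v)$ be a locally smooth orthonormal basis of $v^\perp$. For $\delta>0$, the formula
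\[
\Lambda=V\xi^{-1}(\delta Z)V^T+\eta^{-1}(\delta\zeta)\,vv^T,\qquad Z\in\Sym^{p-1},\ \zeta\in\R,
\]
makes $(v,Z,\zeta)$ local coordinates. Put $\Gamma=\diag(1,\ldots,p)$, $W=Z-V^T\Gamma V$ and $\omega=\zeta-v^T\Gamma v$. Then
\[
\sum_ie_i^TV(Z-iI)^2V^Te_i=\|W\|^2+\|V^T\Gamma v\|^2,\qquad
\sum_iv_i^2(\zeta-i)^2=\omega^2+\|V^T\Gamma v\|^2.
\]
The last terms cancel when \eqref{eq:jets} is substituted, and we obtain
\begin{equation}\label{eq:chart}
\delta^{-2}(d-\mathrm{const})=-\|W\|^2+\omega^2+\delta^{N-3}\left(\tr R(V^T\Gamma V+W)+\delta E\right),
\end{equation}
where $E$ is smooth in $(v,W,\omega,\delta)$, including at $\delta=0$.

Let $v^*$ be a nondegenerate local minimizer of $\rho(v)=\tr R(V^T\Gamma V)$ on the unit sphere. Take the partial derivatives of \eqref{eq:chart}, and divide those in $v$ by $\delta^{N-3}$. At $\delta=0$, the resulting equations are $W=0$, $\omega=0$ and $\nabla\rho(v)=0$, and their Jacobian is nonsingular at $v^*$. So $d$ has a critical point near $(v^*,0,0)$ for small $\delta>0$. There the Hessian of \eqref{eq:chart} in $(W,\omega)$ is nonsingular with one positive eigenvalue, and its Schur complement is $\delta^{N-3}(\nabla^2\rho(v^*)+o(1))\succ0$. Hence $\nabla^2d$ is nonsingular with $p$ positive eigenvalues, and Lemma \ref{le:inertia} gives a strict local minimizer.

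\emph{Step 3: counting.} We have $\rho=\sum_jR(x_j)$, where $x_1,\ldots,x_{p-1}$ are the eigenvalues of $V^T\Gamma V$. These are the classical sphero-conical coordinates of $v$. Given $x_j\in(j,j+1)$, the numbers
\[
v_i^2=\frac{\prod_j(i-x_j)}{\prod_{l\ne i}(i-l)},\qquad i=1,\ldots,p,
\]
are positive and satisfy $\sum_iv_i^2/(x-i)=\prod_j(x-x_j)/\prod_i(x-i)$. So they sum to one, and the $x_j$ are the eigenvalues of $V^T\Gamma V$. Thus the $x_j$ are smooth coordinates on each of the $2^{p-1}$ open orthants of the sphere, taken modulo $v\mapsto-v$. In each orthant, the double zeros of $R$ give $t^{p-1}$ nondegenerate minimizers of $\rho$. This yields $(2t)^{p-1}$ distinct critical points of $d$, as required.
\end{proof}

\begin{remark}
For $p=1$ and a jointly definite pair, the true exponent is $p-1$ by \cite{azy}. For $p\ge42$ it is $p$. For $2\le p\le41$, and for $A_1=I$ with any $p\ge2$, we have only shown that the worst-case order lies between $n^{p-1}$ and $n^p$. The number $42$ comes from the assignment in Lemma \ref{le:pack}, and we do not claim that it is the smallest possible. All our instances are obtained by limiting arguments, which give no bound on the size of their entries.
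\end{remark}

\end{document}
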